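# The Perforated Field of Values and Error Bounds for Nonsymmetric Systems of Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the residuals of minimum residual Krylov methods for real nonsingular matrices $A$ that need not be normal or have definite symmetric part. About each real $t$, remove from the field of values the open disk whose radius is the smallest singular value of $A-tI$. For every polynomial $p$ of degree $n\ge1$, the norm of $p(A)$ is at most $C\log(n+1)$ times the maximum of $|p|$ on the remaining set. The constant $C$ is absolute, and the order $\log n$ is sharp. For a larger set, the scaled relative graph of $A$, the relative residual after $n\ge2$ steps is at most 50 times the minimax value of residual polynomials on the set. Apart from these factors, neither residual bound can be improved from a knowledge of its set alone.

## 1. Introduction

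The generalized conjugate residual method (GCR) of Eisenstat, Elman, and Schultz [9] solves a real system

$$Ax=f$$

by minimizing the residual over a sequence of Krylov spaces. It requires the symmetric part of $A$ to be positive-definite. GMRES [20] performs the same minimization for any nonsingular $A$. If $A$ is normal, then the relative residual is bounded by the solution of a minimax problem on the spectrum [9, (3.5)]. Otherwise, that bound acquires the condition number of the eigenvectors as a factor, and this may be arbitrarily large. The bounds in [9] that avoid eigenvectors come mainly from inequalities among $(x,x)$, $(x,Ax)$, and $(Ax,Ax)$, applied one step at a time.

A common remedy is to pose the minimax problem on the field of values $W(A)$. The factor is then at most $1+\sqrt2$ [7], and in fact at most 2 [14, 16]. However, $W(A)$ is convex, and it contains the origin whenever the symmetric part is indefinite. One can cut disks out of $W(A)$, but the known factors grow with the number of disks [5, 6, 13]. Recently, Chen, Epperly, Mahoney, Meyer, and Urschel [4] determined the number of iterations needed when the spectrum omits a sector. Their bound again involves the eigenvectors unless $A$ is normal.

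We show that disks can be cut out about *all* real points at once. The resulting set $\Omega(A)$ meets the real axis only at eigenvalues, and it is the spectrum when $A$ is symmetric. For real $A$ and polynomials of degree at most $n$, $n\ge1$, we prove that

$$\|p(A)\|\le C\log(n+1)\max_{\Omega(A)}|p| .$$

We also determine, within a factor of 50, the best residual bound for $n\geq2$ that follows from the values of $(x,x)$, $(x,Ax)$, and $(Ax,Ax)$. One consequence is that, for omitted sectors of angle at most $\pi$, the iteration count of [4] holds for nonnormal real matrices when the restriction on the eigenvalues is replaced by the same restriction on the angle between $x$ and $Ax$.

In Section 2, we define the sets and prove two estimates for boundary integrals. In Sections 3 and 4, we derive the two error bounds. In Section 5, we give lower bounds, and in Section 6, we compare the results with earlier ones.

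### Notation

The matrix $A$ is real and nonsingular, and $A=M-R$ with $M$ symmetric and $R$ skew-symmetric. Norms are Euclidean, $\sigma(A)$ is the spectrum, and $W(A):=\{u^*Au:u\in\mathbb C^N,\ \|u\|=1\}$. For real $t$, let $\delta(t)$ be the smallest singular value of $A-tI$. A plane set is *symmetric* if it is invariant under conjugation. The letter $C$ denotes absolute constants.

Let $P_n$ be the set of real polynomials $q$ of degree at most $n$ with $q(0)=1$. For a compact symmetric set $X$, put

$$E_n(A):=\min_{q\in P_n}\|q(A)\|,\qquad M_n(X):=\min_{q\in P_n}\max_X|q|,\qquad \gamma(X):=\inf_{n\ge1}M_n(X)^{1/n}.$$

Allowing complex coefficients changes neither minimum, since they can be replaced by their real parts. It is classical that $\gamma(X)=e^{-g(0)}$, where $g$ is the Green function of the exterior of $X$ with pole at infinity (see [18]).

We write $r_n$ for the residual of GCR or GMRES after $n$ steps, so that

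$$\|r_n\|=\min_{q\in P_n}\|q(A)r_0\|\le E_n(A)\,\|r_0\|. \tag{1.1}$$

If the method is restarted every $n$ steps, then (1.1) applies to each cycle.

## 2. Enclosures for the Spectrum

In this section, we introduce a class of nonconvex sets containing $\sigma(A)$ and estimate integrals over their boundaries.

An *enclosure* for $A$ is a set

$$X=V\setminus\bigcup_\alpha D_\alpha ,$$

where $V\supset W(A)$ is compact, convex, and symmetric, and each $D_\alpha$ is an open disk with real center $t_\alpha$ and radius at most $\delta(t_\alpha)$. There may be infinitely many disks. Every enclosure contains $\sigma(A)$. The smallest enclosure is the *perforated field of values*

$$\Omega(A):=\{z\in W(A):\ |z-t|\ge\delta(t)\ \text{ for all real }t\}.$$

Taking $t=\operatorname{Re}z$ shows that its real points are eigenvalues. It also shows that each $x+iy\in\Omega(A)$ satisfies $\operatorname{dist}(x,\sigma(M))\le|y|+\|R\|\le2\|R\|$.

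A second enclosure is

$$\Sigma(A):=\{z:\ \delta(t)\le|z-t|\le\|A-tI\|\ \text{ for all real }t\},$$

and $\Omega(A)=W(A)\cap\Sigma(A)$. The set $\Sigma(A)$ is known as the scaled relative graph of $A$ acting on $\mathbb C^N$ [19]. The following description is essentially that of Pates [17].

**Lemma 2.1.** Let $S$ be the convex hull of the points $((x,Ax),(Ax,Ax))$, where $x$ ranges over the real unit vectors. Then $z\in\Sigma(A)$ if and only if $(\operatorname{Re}z,|z|^2)\in S$. The projection of $\Sigma(A)$ on the real axis is an interval.

*Proof.* The extreme values of $\eta-2t\xi+t^2$ for $(\xi,\eta)\in S$ are $\delta(t)^2$ and $\|A-tI\|^2$. A compact convex set is the intersection of its nonvertical supporting half-planes, which proves the first assertion. Since $\eta\ge\xi^2$ on $S$, every point of $S$ has the form $(\operatorname{Re}z,|z|^2)$. Thus $\Sigma(A)$ and $S$ have the same projection.

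Q.E.D.

An enclosure $Y$ is *regular* if:

- $V$ is a polygon without vertical sides that contains $W(A)$ in its interior;
- there are finitely many disks, with radii $r_\alpha<\delta(t_\alpha)$;
- among $\partial V$ and the circles, no two curves are tangent, no three have a common point, and no circle passes through a vertex.

Every open neighborhood $U$ of an enclosure $X$ contains a regular enclosure $Y\supset X$. Indeed, finitely many of the disks, slightly shrunk, cover the compact set $V\setminus U$. Together with $U$, they cover a slightly larger polygon. Small increases in the radii then give the last condition.

The boundary of a regular enclosure consists of finitely many disjoint, piecewise smooth Jordan curves, and $\sigma(A)$ lies in its interior. Let $w(x)$ be the height of the upper boundary of $V$ over $x\in V\cap\mathbb R$, and let

$$\varphi(x):=\max_\alpha\sqrt{\max\{r_\alpha^2-(x-t_\alpha)^2,\,0\}},$$

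with $\varphi=0$ if there are no disks. Then $Y=\{x+iy:\varphi(x)\le|y|\le w(x)\}$. Let $\Gamma$ be the boundary of the union of the disks. For an interval $J$, put

$$\Gamma_J:=\{\zeta\in\Gamma:\operatorname{Re}\zeta\in J\},\qquad L(J):=\int_{J\cap\{\varphi>0\}}\frac{dx}{\varphi(x)} .$$

Orient $\partial V$ counterclockwise, and orient $\Gamma$ with the disks on its right. Following [5, 7, 8], we use the Hermitian matrix-valued measure

$$d\mu:=\frac1{2\pi i}\left[(\zeta I-A)^{-1}d\zeta-(\bar\zeta I-A^*)^{-1}d\bar\zeta\,\right].$$

Let $\nu$ be the scalar measure that vanishes on $\partial V$ and equals $|d\zeta|/(2\pi r_\alpha)=|dx|/(2\pi\varphi(x))$ on each arc of $\Gamma$. Thus $\nu(\Gamma_J)=L(J)/\pi$.

**Lemma 2.2.** For a regular enclosure, the following relations hold:

$$\mu\ge0\ \text{ on }\partial V,\qquad \mu(\partial V)=2I; \tag{2.1a}$$

$$\|\mu(\Gamma_J)\|\le2\quad\text{for every interval }J; \tag{2.1b}$$

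$$\Big\|\int h\,d\mu\Big\|\le\Big\|\int m\,d\mu\Big\|+2\int m\,d\nu\quad\text{if }|h|\le m. \tag{2.1c}$$

Here $h$ and $m$ are bounded Borel functions on $\partial V\cup\Gamma$.

*Proof.* If $v$ is the outward unit normal to $\partial V$ at $\zeta$, then the density of $\mu$ is congruent to $v(\bar\zeta I-A^*)+\bar v(\zeta I-A)$. This is positive semidefinite because $W(A)\subset V$. Cauchy's formula gives the total mass in (2.1a).

On a circle with center $t$ and radius $r$, write $\zeta=t+ru$ and $Z:=r(A-tI)^{-1}$, so that $\|Z\|<1$. The density of $\mu+\nu I$ with respect to arc length is

$$\frac1{2\pi r}\operatorname{Re}\left[(I+uZ)(I-uZ)^{-1}\right]\ge0, \tag{2.2}$$

where $\operatorname{Re}$ denotes the Hermitian part. Hence $\mu+\nu I$ is a positive measure. By the Cauchy–Schwarz inequality, $\|\int h\,d(\mu+\nu I)\|\le\|\int m\,d(\mu+\nu I)\|$, and (2.1c) follows.

For (2.1b), note that the closed disks contain no eigenvalues. By Cauchy's theorem, the integral of the resolvent over $\Gamma_J$ is the difference of its integrals over the vertical chords $\{x+iy:|y|\le\varphi(x)\}$ at the ends of $J$. Each nontrivial chord lies in a single closed disk. Outside that disk, the function $F(z):=\int_{\rm chord}d\zeta/(\zeta-z)$ is analytic. Moreover, $|\operatorname{Im}F(z)|\le\pi$, since this is the angle subtended by the chord.

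Regard $F$ as a function of $r/(z-t)$ in the unit disk. The Poisson formula, whose matrix kernel is positive as in (2.2), gives $\|(F(A)-F(A)^*)/2i\|\le\pi$. Each chord therefore contributes at most 1 to $\|\mu(\Gamma_J)\|$.

Q.E.D.

The next proof is a variant of the argument of Lorist and Schwenninger [16].

**Lemma 2.3.** Let $Y$ be a regular enclosure. Let $h$ be continuous on $Y$ and analytic in its interior, with $|h|\le1$. If $\|\int_{\partial Y}h^j\,d\mu\|\le\rho$ for all $j\ge1$, then $\|h(A)\|\le\rho+1$.

*Proof.* Let $T:=h(A)$. By Cauchy's formula,

$$\Big(\int_{\partial Y}h^j\,d\mu\Big)^*=T^{*j}+S_j,\qquad S_j:=\frac1{2\pi i}\int_{\partial Y}\overline{h(\zeta)}^{\,j}(\zeta I-A)^{-1}d\zeta .$$

The sequences $\{T^j\}$ and $\{S_j\}$ are bounded, and $S_j$ commutes with $T$.

Suppose that $k:=\|T\|>\rho+1$. Choose unit vectors with $Tx=ky$ and $T^*y=kx$, and put $u_j:=T^{*j}x$ and $a_j:=\operatorname{Re}(T^jS_jx,x)$. Then

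$$a_j=\operatorname{Re}(S_jx,u_j)\ge-\rho\|u_j\|-\|u_j\|^2,\qquad j\ge1,$$

$$a_{j+1}=k\operatorname{Re}(S_{j+1}y,u_j)\le k\rho\|u_j\|-k^2\|u_j\|^2,\qquad j\ge0 .$$

The second inequality with $j=0$ gives $a_1<-k$. For $j\ge1$, the two together give

$$ka_j-a_{j+1}\ge k\left[(k-1)\|u_j\|^2-2\rho\|u_j\|\right]\ge-\frac{k\rho^2}{k-1}.$$

Since $\{a_j\}$ is bounded,

$$a_1=\sum_{j\ge1}k^{-j}(ka_j-a_{j+1})\ge-\frac{k\rho^2}{(k-1)^2}>-k,$$

a contradiction.

Q.E.D.

## 3. An Error Bound from the Perforated Field of Values

In this section, we bound an arbitrary polynomial in $A$. A direct application of Section 2 gives a factor of order $1+L(\mathbb R)$, which can be arbitrarily large. We first prove two preliminary results that allow it to be reduced. The first says that a polynomial bounded on $Y$ cannot be large deep inside a chain of disks, so that those disks may be discarded.

**Lemma 3.1.** Let $p$ have degree at most $n$, $n\ge1$, and let $|p|\le1$ on a regular enclosure. By discarding some disks, one obtains a regular enclosure on which $|p|\le3$ and for which

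$$L(J)\le\Lambda_n:=2\log(11n)+2+4\pi\quad\text{whenever }\varphi\le w\text{ on the interval }J. \tag{3.1}$$

*Proof.* The set $\{\varphi\le w\}$ is a finite union of disjoint closed intervals, which we treat separately. Let $[a,b]$ be one of them, and let $\Lambda:=1+\log(11n)$. If $L([a,b])\le2\Lambda$, there is nothing to do. Otherwise, choose $a'<b'$ with $L([a,a'])=L([b',b])=\Lambda$. We claim that the subharmonic function $u:=\max\{\log|p|,0\}$ satisfies

$$u(x+iy)\le1\qquad\text{for }a'\le x\le b',\ |y|<\varphi(x). \tag{3.2}$$

Let $d:=b-a$. The graphs of $\pm\varphi$ over $[a,b]$ lie in the enclosure, so $u=0$ on them. Each is a continuum of diameter at least $d$, and hence of capacity at least $d/4$. If $g$ is the Green function of either graph, then by Koebe's growth theorem a point $z$ is at distance at least $(d/4)(e^{g(z)}-1)^2e^{-g(z)}$ from it. Hence $e^{g}<6$ within distance $d$ of the graph. The Bernstein–Walsh inequality $u\le ng$ gives $u\le2n$ there.

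Choose $a_1$ with $L([a,a_1])=1$. There is a point $a_0\in[a,a_1]$ with $\varphi(a_0)\le d$, since otherwise this integral would be less than 1. Choose $b_0$ similarly at the other end. Then $u\le2n$ on the vertical chords at $a_0$ and $b_0$.

Let $z$ be a point as in (3.2), and let $O$ be the component of $\{x+iy:a_0<x<b_0,\ |y|<\varphi(x)\}$ containing it. On $\partial O$, the function $u$ vanishes except possibly on these two chords. We use the Ahlfors–Beurling estimate [11, Theorem IV.6.1]: if, in a Jordan domain, vertical crosscuts of length $\theta(x)$ separate a point from a boundary set, then the harmonic measure of that set is at most $(8/\pi)\exp(-\pi\int dx/\theta(x))$. With $\theta=2\varphi$,

$$u(z)\le2\cdot2n\cdot\frac8\pi\,e^{-\pi(\Lambda-1)/2}\le1,$$

which proves (3.2).

Now discard the disks whose real diameters lie in $[a',b']$. By (3.2), $|p|\le3$ on the enlarged enclosure. The function $\varphi$ is unchanged outside $(a',b')$, so the set $\{\varphi\le w\}$ is unchanged. Each remaining disk that meets the strip over $(a',b')$ contains $a'$ or $b'$.

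On the boundary of a disk of radius $r$ containing $a'$, traversed counterclockwise, $d\arg(\zeta-a')\ge|d\zeta|/(2r)$. Along the upper boundary of the union of all such disks, this argument increases by $\pi$. These disks therefore contribute at most $2\pi$ to $L([a',b'])$, and the same holds for $b'$. The new value of $L([a,b])$ is at most $2\Lambda+4\pi=\Lambda_n$.

Q.E.D.

The disks may cut $V$ into any number of pieces. The second result shows that $L$ is nevertheless of order $\log(n+1)$ on each unit interval of a conformal coordinate for $V$. Let $\Psi$ map the interior of $V$ conformally onto the strip

$$\mathbb S:=\{\omega:|\operatorname{Im}\omega|<\pi/2\},$$

with $\Psi$ real on the real axis. It extends continuously to $V$, except at the two real vertices, where $\operatorname{Re}\Psi\to\pm\infty$. For an integer $k$, let $B_k:=\{z\in V:|\operatorname{Re}\Psi(z)-k|\le1\}$, and let the interval $J_k$ be the projection of $B_k$ on the real axis.

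**Lemma 3.2.** If (3.1) holds, then $L(J_k)\le C\Lambda_n$ for every $k$.

*Proof.* We first show that

$$|x'-x|\le e^{8\pi^2}w(x)\qquad\text{for }x,x'\in J_k. \tag{3.3}$$

By continuity, we may take $x$ and $x'$ to be projections of interior points of $B_k$. Suppose that $x'>x+w(x)$; the case $x'<x-w(x)$ is the same.

For $w(x)<r<x'-x$, let $c_r$ be the component containing $x+r$ of the part of the circle $|z-x|=r$ interior to $V$. Since $V$ is convex and the circle surrounds the boundary point $x+iw(x)$, the arc $c_r$ joins the upper and lower boundaries of $V$. It separates the vertical sections of $V$ at $x$ and $x'$, and so it meets $B_k$. Thus $\Psi(c_r)$ has length at least 1 within the rectangle $\{\omega\in\mathbb S:|\operatorname{Re}\omega-k|\le2\}$.

By the Cauchy–Schwarz inequality, $1/(2\pi r)\le\int|\Psi'|^2|dz|$, where the integral is over the corresponding part of $c_r$. The rectangle has area $4\pi$, so integration in $r$ gives (3.3).

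Let $h:=\min_{J_k}w$. By (3.3), $J_k$ is a union of at most $C$ intervals $J$ of length at most $h/2$. Suppose that $\varphi(x)>w(x)$ at a point $x\in J$. The disk that determines $\varphi(x)$ has height more than $h$ at $x$. Its height remains at least $h/2$ for a distance $h/2$ in the direction of its center. Hence $\varphi\ge h/2$ from $x$ to one end of $J$.

It follows that $J$ consists of at most two end intervals on which $\varphi\ge h/2$, and at most one middle interval on which $\varphi\le w$. Therefore $L(J)\le1+\Lambda_n$.

Q.E.D.

We combine these local estimates by a square function argument, a device from the theory of the $H^\infty$ functional calculus (see [15]).

**Theorem 3.3.** There is an absolute constant $C$ such that, for every real nonsingular matrix $A$, every $n\ge1$, and every polynomial $p$ of degree at most $n$,

$$\|p(A)\|\le C\log(n+1)\max_{\Omega(A)}|p|. \tag{3.4}$$

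Hence

$$\|r_n\|\le C\log(n+1)\,M_n(\Omega(A))\,\|r_0\|. \tag{3.5}$$

*Proof.* By scaling, it suffices to treat the case $\max_{\Omega(A)}|p|<1$. Then $|p|\le1$ on some regular enclosure. Let $Y$ be the enclosure obtained from it by Lemma 3.1. For real $s$, put

$$e_s(z):=\operatorname{sech}\frac{\Psi(z)-s}{2},$$

with the value zero at the real vertices of $V$. Since $|\cosh((a+ib)/2)|^2=(\cosh a+\cos b)/2$,

$$|e_s|^2\le2\operatorname{sech}(\operatorname{Re}\Psi-s)\le4e^{-|\operatorname{Re}\Psi-s|}\qquad\text{on }V. \tag{3.6}$$

Let $h:=pe_s/6$. Then $|h^j|\le e^{-|\operatorname{Re}\Psi-s|/2}$ on $Y$ for all $j\ge1$. Partition $\partial Y\cap\Gamma$ into pieces, the $k$th of which lies in $B_k$ and hence in $\Gamma_{J_k}$. By Lemmas 2.2 and 3.2,

$$\Big\|\int_{\partial Y}h^j\,d\mu\Big\|\le2+\sum_k\Big(2+\frac2\pi L(J_k)\Big)e^{-(|k-s|-1)/2}\le C\log(n+1).$$

Lemma 2.3 now gives

$$\|p(A)e_s(A)\|\le C\log(n+1)\qquad\text{for all }s. \tag{3.7}$$

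The integral $\int e_s(z)^3\,ds$ converges locally uniformly in the interior of $V$. It equals $\pi$ for real $z$, and hence throughout. Thus, for any vectors $u$ and $v$,

$$\pi\,(p(A)u,v)=\int_{-\infty}^\infty\big(p(A)e_s(A)\,e_s(A)u,\ e_s(A)^*v\big)\,ds. \tag{3.8}$$

Crouzeix and Palencia [7] have shown that $\|F(A)\|\le(1+\sqrt2)\max_{W(A)}\|F\|$ for every matrix-valued function $F$ analytic near $W(A)$. Apply this to the columns and rows with entries $e_{s_j}\sqrt{\Delta s_j}$ that arise from Riemann sums. Since $\int|e_s(z)|^2ds\le2\pi$ by (3.6),

$$\int\|e_s(A)u\|^2ds\le C\|u\|^2,\qquad\int\|e_s(A)^*v\|^2ds\le C\|v\|^2 .$$

Together with (3.7) and (3.8), these inequalities prove (3.4). Then (3.5) follows from (1.1).

Q.E.D.

## 4. An Error Bound with an Absolute Constant

In this section, we remove the logarithm from the residual bound for enclosures such as $\Sigma(A)$. Theorem 5.2 will show that this cannot be done for all polynomials. Instead, we construct a residual polynomial from boundary data that decay along the chain of disks away from the origin. The construction rests on a form of the classical representation of Faber polynomials (compare [2]).

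**Lemma 4.1.** Let $Y$ be a compact set bounded by finitely many disjoint, piecewise smooth Jordan curves, and suppose that its complement $D$ in the extended plane is connected. Let $G$ be analytic in $D$ except for a pole of order at most $n$ at infinity, and let $H$ be analytic in $D$. Assume that both extend continuously to $\partial Y$, where $H=\bar G$. Then there is a polynomial $Q$ of degree at most $n$ such that

$$Q(A)=\int_{\partial Y}G\,d\mu \tag{4.1}$$

whenever $\sigma(A)$ is interior to $Y$, and

$$\frac1\pi\int_{\partial Y}G(\zeta)\,d\arg(\zeta-z)=\begin{cases}Q(z),&z\text{ interior to }Y,\\ Q(z)-G(z)-\overline{H(z)},&z\in D\setminus\{\infty\}.\end{cases} \tag{4.2}$$

*Proof.* Let $P$ be the polynomial part of $G$ at infinity. Inside $Y$, the Cauchy integrals of $G$ and $H$ are $P$ and $H(\infty)$. In $D$, they are $P-G$ and $H(\infty)-H$. Each integral in the statement is the Cauchy integral of $G$ plus the adjoint of that of $H$. Hence we may take $Q:=P+\overline{H(\infty)}$.

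Q.E.D.

**Theorem 4.2.** Let $X$ be an enclosure for $A$ whose projection on the real axis is an interval. Then, for $n\ge2$,

$$E_n(A)\le50\,M_n(X) \tag{4.3a}$$

and

$$E_n(A)\le50\,\gamma(X)^{2\lfloor n/2\rfloor}. \tag{4.3b}$$

*Proof.* As a neighborhood of $X$ shrinks to $X$, the values of $M_n$ and $\gamma$ on its closure decrease to $M_n(X)$ and $\gamma(X)$. It therefore suffices to prove the bounds with a regular enclosure containing $X$ in place of $X$.

The set $X$ lies over a single component $J$ of $\{\varphi\le w\}$. Let $Y$ be the part of the regular enclosure over $J$. It contains $\sigma(A)$, and Lemma 2.3 applies to it if functions are set to zero on the other parts.

If $\varphi>0$ on $J$, then $Y$ consists of two conjugate Jordan regions. Otherwise, discard the disks between the first and last zeros of $\varphi$ in $J$. This fills the holes of $Y$, does not change $M_n(Y)$, and leaves a single Jordan region. We prove (4.3) for $Y$. Since $E_n(A)\le1$, we may assume that $0$ lies in the complement $D$ of $Y$.

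We first parametrize the boundary. Let $\psi:\mathbb S\to D$ be the universal covering map with $\psi(0)=0$ and $\psi'(0)>0$. It commutes with conjugation and takes the upper half of $\mathbb S$ onto the upper half of $D$. If $Y$ has two components, then $\psi$ has a least positive period $\ell$. If $Y$ has one, then $\psi$ is one-to-one, and we put $\ell=\infty$. The boundary of $Y$ is traced by $\zeta=\psi(\tau\pm i\pi/2)$, $|\tau|\le\ell/2$. We claim that

$$\frac{|d\zeta|}{|\operatorname{Im}\zeta|}\le|d\tau|\qquad\text{on }\partial Y\cap\Gamma. \tag{4.4}$$

Let $\zeta$ be a smooth point of this set in the upper half-plane, lying on the circle with center $t$ and radius $r$. The disk lies in $D$. On its upper half, consider the harmonic function $v:=\operatorname{Im}\psi^{-1}$ and the angle $\vartheta$ subtended by the real diameter. On the diameter, $v=0$ and $\vartheta=\pi$. On the semicircle, $v\le\pi/2=\vartheta$. By the maximum principle, $\pi/2-v\ge\vartheta-\pi/2$ in the half-disk. Both sides vanish at $\zeta$, so that

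$$\Big|\frac{d\tau}{d\zeta}\Big|=|\nabla v(\zeta)|\ge|\nabla\vartheta(\zeta)|=\frac{2r}{|(\zeta-t)^2-r^2|}=\frac1{\operatorname{Im}\zeta},$$

which proves (4.4).

Next, suppose that $|G|\le m(\tau)$ on $\partial Y$, where $m$ is even and nonincreasing in $|\tau|$. Put

$$m_0:=m(0),\qquad m_1:=\frac1\pi\int_{-\ell/2}^{\ell/2}m(\tau)\,d\tau .$$

Each set $\{m>s\}$ consists of a subset of $\partial V$ and at most two sets of the form $\Gamma_{J'}$. Its $\mu$-measure has norm at most 6, by (2.1a) and (2.1b). Integration in $s$ gives $\|\int m\,d\mu\|\le6m_0$. By (4.4), $\int m\,d\nu\le m_1$. Hence, by (2.1c),

$$\Big\|\int_{\partial Y}G\,d\mu\Big\|\le6m_0+2m_1. \tag{4.5a}$$

The variation of $\arg\zeta$ on $\partial Y\cap\partial V$ is at most $2\pi$, by convexity. On $\partial Y\cap\Gamma$, (4.4) gives $|d\arg\zeta|\le|d\tau|$. If $G$, $H$, and $Q$ are as in Lemma 4.1, then $|H(0)|\le m_0$, and (4.2) gives

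$$|Q(0)-G(0)|\le3m_0+2m_1. \tag{4.5b}$$

Let $g$ be the Green function of $D$ with pole at infinity, and let $\beta:=e^{-g(0)}=\gamma(Y)$. Let $b$ be the analytic function on $\mathbb S$ with $|b|=e^{-g\circ\psi}$ and $b(0)=\beta$. It has modulus 1 on the boundary lines and simple zeros at the poles of $\psi$. By symmetry, it is real on the real axis, so $b^2$ has period $\ell$ when $\ell<\infty$. We show that

$$E_n(A)\le50\beta^n\qquad\text{if }n\text{ is even or }\ell>20. \tag{4.6}$$

We may assume that $\beta^n\le1/50$. It suffices to find $G$ and $H$ as in Lemma 4.1 for which

$$|G(0)|\ge0.9\,\beta^{-n},\qquad6m_0+2m_1\le25,\qquad3m_0+2m_1\le16. \tag{4.7}$$

Indeed, (4.1) and (4.5) then give $\|Q(A)\|\le25$ and $|Q(0)|\ge\beta^{-n}/2$, so that $Q/Q(0)$ satisfies the required bound.

If $\ell\le20$ and $n$ is even, take $G:=b^{-n}$ and $H:=b^n$, regarded as functions on $D$. Then (4.7) holds with $m=1$, since $m_1\le20/\pi$.

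If $\ell>20$, let $n_1:=\lfloor n/2\rfloor$, $n_2:=n-n_1$, and $c_j:=\beta^{n_j}$. Since $n_1\ge n/3$ and $n_2\ge n/2$, we have $c_1<0.28$ and $c_2<0.15$. Define

$$G_0(\omega):=\frac{(b^{-n_1}-c_1)(b^{-n_2}-c_2)}{\cosh^2(\omega/2)},\qquad H_0(\omega):=-\frac{(b^{n_1}-c_1)(b^{n_2}-c_2)}{\sinh^2(\omega/2)} .$$

Both factors in the numerator of $H_0$ vanish at $\omega=0$, so $H_0$ is analytic in $\mathbb S$. On the boundary lines, $\bar b=1/b$ and $\bar\omega=\omega\mp i\pi$. Hence, on these lines,

$$H_0=\bar G_0,\qquad|G_0|\le2(1+c_1)(1+c_2)\operatorname{sech}\tau\le3\operatorname{sech}\tau .$$

Put

$$G(\psi(\omega)):=\sum_{k\in\mathbb Z}G_0(\omega+k\ell),\qquad H(\psi(\omega)):=\sum_{k\in\mathbb Z}H_0(\omega+k\ell),$$

where only the term $k=0$ is present if $\ell=\infty$. The series converge geometrically because $|b|$ is periodic, and $G$ and $H$ satisfy the hypotheses of Lemma 4.1. On $\partial Y$,

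$$|G|\le m(\tau):=3\big(\operatorname{sech}\tau+5e^{-\ell/2}\big),$$

so $m_0\le3.1$ and $m_1\le3.1$. Since $|G_0(k\ell)|\le16\beta^{-n}e^{-|k|\ell}$,

$$|G(0)|\ge\beta^{-n}\Big[(1-c_1^2)(1-c_2^2)-\frac{32}{e^\ell-1}\Big]\ge0.9\,\beta^{-n}.$$

This proves (4.7), and hence (4.6).

Inequality (4.3b) follows from (4.6) because $E_n(A)$ is nonincreasing in $n$. If $\ell>20$, then (4.3a) follows from (4.6) and $\beta^n\le M_n(Y)$. If $\ell\le20$, then (4.5a) with $m=1$ shows that Lemma 2.3 applies with $\rho=19$. Thus $\|q(A)\|\le20\max_Y|q|$ for every polynomial $q$, which gives (4.3a) in this case.

Q.E.D.

**Corollary 4.3.** For every real nonsingular $A$ and $n\ge2$,

$$\|r_n\|\le50\min\big\{M_n(\Sigma(A)),\ \gamma(\Sigma(A))^{2\lfloor n/2\rfloor}\big\}\,\|r_0\|. \tag{4.8}$$

Moreover, $\gamma(\Sigma(A))<1$ if $A$ does not have real eigenvalues of both signs.

*Proof.* The bound follows from Lemma 2.1 and Theorem 4.2. The real points of $\Sigma(A)$ are eigenvalues. Under the last hypothesis, a real half-axis therefore joins $0$ to infinity outside $\Sigma(A)$, and so $g(0)>0$.

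Q.E.D.

The symmetric part is positive-definite when $A$ turns every real vector through less than a right angle. The next result allows any bound less than $\pi$ on this angle. Every nonsingular real matrix without negative eigenvalues satisfies such a bound.

**Corollary 4.4.** Let $0<\alpha\le\pi/2$ and $\kappa\ge600$. Suppose that $\|A\|\,\|A^{-1}\|\le\kappa$ and

$$(x,Ax)\ge-\cos\alpha\,\|x\|\,\|Ax\|\qquad\text{for all real }x. \tag{4.9}$$

Then, for $0<\varepsilon<1$, we have $\|r_n\|\le\varepsilon\|r_0\|$ whenever

$$n\ge1+22\,\alpha^{-2}\kappa^{\pi/(2\alpha)}\log(50/\varepsilon).$$

*Proof.* Scale $A$ so that $\|A\|=1$. The set $\{(\xi,\eta):\kappa^{-2}\le\eta\le1,\ \xi\ge-\sqrt\eta\cos\alpha\}$ is convex. By Lemma 2.1,

$$\Sigma(A)\subset\Pi:=\{z:\ \kappa^{-1}\le|z|\le1,\ |\arg z|\le\pi-\alpha\}.$$

By [4, Theorem 1.9], with $\theta=2\alpha$,

$$\frac1{\pi^3e}\,\theta^2\kappa^{-\pi/\theta}\le-\log\gamma(\Pi)\le\frac5{2\pi^2}\,\theta^2\kappa^{-\pi/\theta}. \tag{4.10}$$

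The result follows from (4.8) and the first inequality, since $\pi^3e/4<22$.

Q.E.D.

## 5. Lower Bounds

In this section, we examine the sharpness of the preceding results. The first statement follows from the standard construction of worst-case residuals for normal matrices (see [12]).

**Theorem 5.1.** Let $X$ be $\Omega(A)$ or $\Sigma(A)$, and let $n\ge1$. There are a real nonsingular matrix $\hat A$, with $\Omega(\hat A)=X$ or $\Sigma(\hat A)=X$ respectively, and a real initial residual $r_0\neq0$ for which

$$\|r_n\|=M_n(X)\,\|r_0\| .$$

*Proof.* Let $q_*$ attain $M_n(X)$. Consider the vectors $\big(\operatorname{Re}\,\overline{q_*(z)}z^k\big)_{k=1}^n$ at the points $z\in X$ where $|q_*|$ is largest. Their convex hull contains $0$, since otherwise a separating hyperplane would give a better polynomial. Hence there are finitely many such points $z_j$ and positive weights $w_j$, with sum 1, for which $q_*$ minimizes $\sum w_j|q(z_j)|^2$ over $P_n$.

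Let $B$ be the direct sum of the real $2\times2$ matrices that represent multiplication by the $z_j$. Let $r_0$ have blocks of norm $\sqrt{w_j}$. Then $\|q(B)r_0\|^2=\sum w_j|q(z_j)|^2$ for $q\in P_n$, so $\|r_n\|=M_n(X)$.

Take $\hat A:=A\oplus B$, and extend $r_0$ by zeros. Since $B$ is normal with spectrum in $X$, adjoining it does not change $\delta(t)$. Nor does it change the field of values when $X=\Omega(A)$, or $\|A-tI\|$ when $X=\Sigma(A)$.

Q.E.D.

The same construction with $X=\Pi$ gives a matrix $B$ that satisfies the hypotheses of Corollary 4.4 and has $\|r_n\|\ge\gamma(\Pi)^n\|r_0\|$. By the second inequality of (4.10), the iteration count in that corollary is optimal up to an absolute factor for $\varepsilon\le1/2$.

We now show that the logarithm in (3.4) is necessary, even for matrices of order 2 and for the larger set $\Sigma(A)$.

**Theorem 5.2.** For all sufficiently large $n$, there are a real nonsingular matrix $A$ of order 2 and a polynomial $p$ of degree at most $n$ such that

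$$\|p(A)\|\ge\tfrac15\log n\ \max_{\Sigma(A)}|p|>0 .$$

*Proof.* It suffices to obtain the factor $(\frac14+o(1))\log n$ for even $n$. Let $a:=\frac14\log n$ and

$$A:=\begin{pmatrix}0&a\\-1/a&0\end{pmatrix}.$$

Put $c:=(a+1/a)/2$ and $r:=(a-1/a)/2$. The set $S$ of Lemma 2.1 is bounded by the ellipse $(r\cos\theta,\ c^2+r^2+2cr\sin\theta)$. Hence $Y:=\Sigma(A)$ consists of the two disks $|z\mp ic|\le r$. On $Y$, we have $|z|\le a$ and $|\operatorname{Im}z|\ge1/a$.

The complement of $Y$ is covered by $\psi(\omega)=\tan(\pi\omega/\ell)$, $\omega\in\mathbb S$, where $\tanh(\pi^2/(2\ell))=1/a$. In particular, $\ell\le5a$. Let $g$ and $b$ be as in the proof of Theorem 4.2. Every real $\omega$ is within $\ell/2$ of a zero of $b$, so the Schwarz lemma gives $|b(\omega)|\le\tanh(\ell/4)$. Thus $g(t)\ge e^{-3a}$ for all real $t$. Comparison with the disk $|z|\le a$ also gives $g(t)\ge\log(|t|/a)$.

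Apply Lemma 4.1 with $G=b^{-n}$ and $H=b^n$. The variation of $\arg(\zeta-z)$ on each circle is at most $2\pi$. By (4.2), $|Q|\le4$ on $Y$ and $|Q-G|\le5$ on the real axis. For large $n$, therefore,

$$|Q(t)|\ge\tfrac12e^{ng(t)}\ge\tfrac12\exp(e^a-2)\max\{1,t^2/a^2\},\qquad t\in\mathbb R .$$

Define

$$p(z):=\lim_{T\to\infty}\frac1{\pi i}\int_{-T}^T\frac{Q(t)-Q(z)}{Q(t)(t-z)}\,dt=\operatorname{sgn}(\operatorname{Im}z)-\frac{Q(z)}{\pi i}\int_{-\infty}^\infty\frac{dt}{Q(t)(t-z)}$$

for nonreal $z$. As a limit of polynomials of degree less than $n$, $p$ is itself such a polynomial. On $Y$, the last term is at most $Ca^2\exp(-e^a)$ in modulus. Hence $\max_Y|p|=1+o(1)$ and $p(\pm i)=\pm1+o(1)$.

Since $A^2=-I$, the upper right entry of $p(A)$ is $a(p(i)-p(-i))/(2i)$, which has modulus $(1+o(1))a$.

Q.E.D.

## 6. Other Approaches

In this section, we relate our bounds to several others.

The bounds (4.5a) and (4.5b) of [9] rest on inequalities that are linear in $(x,x)$, $(x,Ax)$, and $(Ax,Ax)$. By Lemma 2.1, these confine $\Sigma(A)$ to a segment of a disk, and the factors per step in [9] are upper bounds for $M_1(\Sigma(A))$. Beckermann, Goreinov, and Tyrtyshnikov [3] obtained the faster rate $\gamma$ for such a segment. Beckermann [2] proved that $E_n(A)\le3\gamma(V)^n$ for convex $V\supset W(A)$. Theorem 4.2 extends this type of estimate to nonconvex enclosures, and Theorem 5.1 shows that further use of the three inner products alone can gain at most a factor of 50. Neither of the sets $\Sigma(A)$ and $W(A)$ always gives the better minimax value. Theorem 3.3 uses their intersection.

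Crouzeix and Greenbaum [5] showed that the field of values with one suitable disk removed is a $(3+2\sqrt3)$-spectral set, and they have since reduced the constant to 4 [6]. Greenbaum and Wellen [13] remove several disks. Badea, Beckermann, and Crouzeix [1] obtain the constant $k+k(k-1)/\sqrt3$ for the intersection of $k$ spectral disks of the Riemann sphere. These results allow complex centers and all analytic functions, and they give smaller constants than ours when there are few disks. Our disks have real centers, but our factors do not depend on their number, sizes, or positions. By Theorem 5.2, no spectral set inequality with an absolute constant can have this property.

Two other approaches apply to indefinite problems. Toh and Trefethen [21] use resolvent bounds outside a general domain to estimate Faber polynomials of $A$, with a factor that grows linearly in the degree. Embree [10] restores the bound of [9] by a change of inner product when the spectrum lies in the right half-plane, at the cost of a factor that depends on the new inner product.

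Our bounds give no information when the enclosure surrounds the origin. The constant produced by the proof of Theorem 3.3 is very large, and we have not tried to reduce it. Finally, Theorem 5.2 concerns arbitrary polynomials, and it remains open whether the logarithm is needed in the residual bound (3.5).

## REFERENCES

[1] C. Badea, B. Beckermann, and M. Crouzeix. Intersections of several disks of the Riemann sphere as K-spectral sets. *Communications on Pure and Applied Analysis* 8:37–54, 2009.

[2] B. Beckermann. Image numérique, GMRES et polynômes de Faber. *Comptes Rendus Mathématique* 340:855–860, 2005.

[3] B. Beckermann, S. A. Goreinov, and E. E. Tyrtyshnikov. Some remarks on the Elman estimate for GMRES. *SIAM Journal on Matrix Analysis and Applications* 27:772–778, 2005.

[4] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

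[5] M. Crouzeix and A. Greenbaum. Spectral sets: numerical range and beyond. *SIAM Journal on Matrix Analysis and Applications* 40:1087–1101, 2019.

[6] M. Crouzeix and A. Greenbaum. Update to: Spectral sets: numerical range and beyond. arXiv:2609.22460, 2026.

[7] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM Journal on Matrix Analysis and Applications* 38:649–655, 2017.

[8] B. Delyon and F. Delyon. Generalization of von Neumann's spectral sets and integral representation of operators. *Bulletin de la Société Mathématique de France* 127:25–41, 1999.

[9] S. C. Eisenstat, H. C. Elman, and M. H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. Research Report #209, Yale University, 1981.

[10] M. Embree. Extending Elman's bound for GMRES. arXiv:2312.15022.

[11] J. B. Garnett and D. E. Marshall. *Harmonic Measure.* Cambridge University Press, 2005.

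[12] A. Greenbaum and L. Gurvits. Max-min properties of matrix factor norms. *SIAM Journal on Scientific Computing* 15:348–358, 1994.

[13] A. Greenbaum and N. Wellen. Comparison of K-spectral set bounds on norms of functions of a matrix or operator. *Linear Algebra and Its Applications*, 2024.

[14] S. Jin. The numerical range is a 2-spectral set. Preprint, 2026.

[15] N. J. Kalton and L. Weis. The $H^\infty$-calculus and sums of closed operators. *Mathematische Annalen* 321:319–345, 2001.

[16] E. Lorist and F. L. Schwenninger. A solution to Crouzeix's conjecture. Preprint, 2026.

[17] R. Pates. The scaled relative graph of a linear operator. arXiv:2106.05650, 2021.

[18] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[19] E. K. Ryu, R. Hannah, and W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Mathematical Programming* 194:569–619, 2022.

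[20] Y. Saad and M. H. Schultz. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing* 7:856–869, 1986.

[21] K.-C. Toh and L. N. Trefethen. The Kreiss matrix theorem on a general complex domain. *SIAM Journal on Matrix Analysis and Applications* 21:145–165, 1999.
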